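# Gene regulatory networks in single cells without the log-normal assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene regulatory networks are often inferred from single-cell RNA sequencing counts with the Poisson log-normal (PLN) model. The Poisson layer describes the measurement, while the log-normal layer is an assumption about expressions that are never observed. We determine how many cells are needed when this assumption is dropped. The log-expressions of $p$ genes may have any $\beta$-smooth, strongly log-concave density with a sparse conditional independence graph. Let $S\le 1$ be the sequencing depth, $\theta$ the edge strength and $L=\log\{1/(S\theta^{1/\beta})\}$. We construct moment based procedures that find all edges of partial covariance at least $\theta$ from $\exp\{O(e^{L})\}\log p$ cells. Edges that never weaken below $\theta$, such as PLN edges, need only $\exp\{O(L\min(L,\theta^{-1/2}))\}\log p$ cells. Both exponents are optimal up to constants, even when the data are exactly PLN. Confirming an edge of a PLN network therefore has quasi-polynomial cost, while confirming a zero has exponential cost. For a weak edge in any fixed PLN network, we also obtain the exact constant in the exponent.

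## 1 Introduction

Single-cell RNA sequencing (scRNA-seq) measures many genes in each of a large number of cells. Variation between cells carries information about regulation, which is usually summarized by a graph: two genes are joined when their expressions are dependent given all other genes. The expressions are seen only through small counts. Conditional independence among expressions does not carry over to counts, so the measurement has to be modeled.

The PLN model (Aitchison and Ho 1989) takes the counts to be conditionally Poisson and the log-expressions to be jointly normal. The network is then the support of a precision matrix. Chiquet et al. (2019) fitted this model by variational approximation. Xiao et al. (2021) proposed PLNet, which estimates the latent covariance from the first two factorial moments, and proved that it recovers the zeros and nonzeros of the precision matrix in high dimensions. Later work treats mixed cell populations (Tang et al. 2022) and latent linear causal models (Zhang and Li 2026). Each of these guarantees depends on a specified form for the dependence between expressions.

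The two layers of the model have different standing. The Poisson layer follows from the sampling of molecules, whereas the expression layer is a modeling choice (Sarkar and Stephens 2021). One would like to know whether the counts can establish the network without that choice. Moments alone may not suffice, because the log-normal law is not determined by its moments (Stieltjes 1894; Heyde 1963; see Carron 2011 for log-normal fields).

Existing nonparametric results do not settle the question. Copula graphical models (Liu et al. 2012; Fan et al. 2017) retain Gaussian dependence. Shah and Peters (2020) showed that conditional independence cannot be tested without regularity, and gave a test under regularity, for directly observed variables. Measurement error leads to logarithmic rates in regression (Fan and Truong 1993) and in univariate mixture estimation (Vinayak et al. 2019; Miao et al. 2021). The product of depth and log sample size appears in these mixture problems and in extrapolation problems with unrestricted mixing laws (Orlitsky et al. 2016; Polyanskiy et al. 2017). We know of no earlier result giving the number of cells needed to recover a nonparametric latent graph from Poisson counts.

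In this article, we prove matching upper and lower bounds for the logarithm of that number. There are three main findings.

- The partial covariances of the latent network can be estimated at the rate $(1+S\log n)^{-\beta}$ from $n$ cells, and no faster. Every PLN model has a regular neighbor with the same marginals and the same moments of all orders, but a different partial covariance. Separating the two takes a number of cells exponential in $1/S$.
- Edges whose strength does not decay with expression are much cheaper. At fixed depth they need $\exp\{\Theta(\log^2(1/\theta))\}$ cells. At fixed strength and small depth they need $S^{-\Theta(\theta^{-1/2})}$ cells. The dimension costs at most a factor $\log p$.
- To first order in the exponent, confirming a weak PLN edge takes as many cells as finding one cell in which every possible mediating gene has expected count at least $\theta^{-1/\beta}$.

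## 2 Model

### 2.1 The latent graphical model

Let $Y=(Y_1,\dots,Y_p)^T$ be the counts of a cell, $X$ its expressions and $Z=\log X$. We observe $n$ independent copies of $Y$ from the model

$$
Y\mid Z\sim\prod_{j=1}^p \mathrm{Poisson}(SX_j),\qquad Z\sim f=e^{-H}. \tag{1}
$$

The library size $S$ is known. It is of the order of the mean count per gene and cell, and we call it the depth. Known library sizes varying in $[S_1,S_2]$ are covered by thinning: the upper bounds below hold with $S_1$ and the lower bounds with $S_2$.

The network $G(f)$ joins $j$ and $k$ when $\partial_j\partial_kH$ is not identically zero. Equivalently, $X_j$ and $X_k$ are dependent given the other expressions. We use two measures of edge strength,

$$
\rho_{jk}=E\,\mathrm{cov}(Z_j,Z_k\mid Z_{-jk}),\qquad \kappa_{jk}=\inf_z|\partial_j\partial_kH(z)|,
$$

where $Z_{-jk}$ omits coordinates $j$ and $k$. The partial covariance $\rho_{jk}$ is an average over cells. The uniform strength $\kappa_{jk}$ is positive only for an interaction that neither changes sign nor saturates. Both vanish for a non-edge.

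The PLN model is the case of quadratic $H$. If its precision matrix is $\Theta$, then $\kappa_{jk}=|\Theta_{jk}|$ and $\rho_{jk}=-\Theta_{jk}/(\Theta_{jj}\Theta_{kk}-\Theta_{jk}^2)$.

### 2.2 Moment based estimators

Write $(y)_r=y(y-1)\cdots(y-r+1)$. PLNet uses the identity $E\{(Y_j)_r\mid Z\}=(SX_j)^r$ for $r\le2$. We extend it in three directions. The procedures involve a smoothness order $\beta$, a regularity bound $M$ and a degree bound $d$, which are specified in Section 3.2.

**Cosine moments.** For $t\ge0$, define

$$
c_t(y)=\sum_{r=0}^y\frac{(-t^2/S)^r}{(2r)!}(y)_r .
$$

Then $E\{c_t(Y_j)\mid Z\}=\cos(t\sqrt{X_j})$. For an integer $\omega\ge2$ and a gene set $A$, a cosine polynomial is a function

$$
\psi_b(x_A)=\sum_t b_t\prod_{l\in A}\cos(t_l\sqrt{x_l}),\qquad t\in\{0,1/\omega,2/\omega,\dots,\omega\}^A .
$$

Let $\mathrm{lg}$ be the cosine polynomial approximating $\log x$ that is given by Lemma 3 with $r=2\beta$. Put

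$$
Q_A^\pm(b)=E\{\mathrm{lg}(X_j)\pm\mathrm{lg}(X_k)-\psi_b(X_A)\}^2 .
$$

By the product-to-sum formula, this is a linear combination of moments $E\prod_l\cos(t_l\sqrt{X_l})$. Replacing each by the sample mean of $\prod_lc_{t_l}(Y_l)$ gives $\hat Q_A^\pm$. Our estimator is

$$
\hat\rho_{jk}=\tfrac14\Big\{\min_{A,b}\hat Q^+_A(b)-\min_{A,b}\hat Q^-_A(b)\Big\}, \tag{2}
$$

where $j,k\notin A$, $|A|\le2d$, and $b$ has Euclidean norm at most $\omega$. Its bias is quadratic in the regression error, a familiar property of expected conditional covariances (Robins et al. 2008).

The next two procedures test whether $j$ and $k$ are independent given a gene set $T$ containing neither. Their expectations are estimated by medians of block means. A test does not reject if its formula is undefined.

**The Legendre test.** Let $U=T\cup\{j,k\}$ and $\Lambda(a)=\log E\exp(a^TZ_U)$. Given an integer $K$, estimate $e^{\Lambda(a)}$ from $\prod_{l\in U}(Y_l)_{a_l}/S^{a_l}$ for each $a\in\{0,\dots,2K\}^U$. Define

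$$
\hat H(z)=\max_a\{a^Tz-\hat\Lambda(a)\},\qquad \hat z_l=\hat\Lambda(K\mathbf 1+e_l)-\hat\Lambda(K\mathbf 1).
$$

With $h=K/(3M)$, reject if

$$
|\hat H(\hat z+he_j+he_k)-\hat H(\hat z+he_j)-\hat H(\hat z+he_k)+\hat H(\hat z)|>\theta h^2/2 . \tag{3}
$$

For a normal law, the Hessian of $\Lambda$ is the covariance matrix and the Hessian of its Legendre transform is the precision matrix. The transform thus replaces the inversion step of PLNet.

**The conditional test.** Let $\lambda=\lceil L^2\theta^{-1/\beta}\rceil$, with $L$ as in the abstract. Choose a count vector $y$ on $T$ with entries at least $\lambda$, and write $E_y$ for expectation given $Y_T=y$. Let $\Psi$ list the monomials of degree less than $\beta$ in $(SX_l-y_l)/\sqrt{y_l}$, $l\in T$. Define

$$
\Delta=\frac{E_y(X_jX_k)-E_y(X_j\Psi)^T\{E_y(\Psi\Psi^T)\}^{-1}E_y(X_k\Psi)}{E_y(X_j)E_y(X_k)}. \tag{4}
$$

The identity of Robbins (1956) gives, for any function $W$ of $(Y_j,Y_k)$,

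$$
E\big[W(SX_T)^a1\{Y_T=y\}\big]=\frac{(y+a)!}{y!}E\big[W1\{Y_T=y+a\}\big], \tag{5}
$$

in multi-index notation. Taking $W=1,\ Y_j/S,\ Y_k/S$ and $Y_jY_k/S^2$ expresses (4) through observable expectations. Reject if the plug-in estimate satisfies $|\hat\Delta|>\theta/L$.

**From tests to a network.** Either test is used with the following rule, a variant of the neighborhood search of Bresler et al. (2013). The sets $A$ and $B$ exclude $j,k$ and have at most $2d$ elements.

$$
\text{Report } jk \text{ if there is an } A \text{ such that, for every } B, \text{ the test with } T=A\cup B \text{ rejects.} \tag{6}
$$

For fixed $d$, all three procedures take time polynomial in $p$.

## 3 Theoretical properties

### 3.1 Notation

For a vector, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $l_1$-norm. Let $P_f$ be the law of one count vector in (1). We extend $f\mapsto P_f$ linearly to integrable signed functions, and write $\|P_f\|_1=\sum_y|P_f(y)|$. Let $N_{jk}$ be the set of genes, other than $j$ and $k$, that are adjacent to $j$ or $k$. Throughout, $p\ge3$ and

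$$
L=\log\frac1{S\theta^{1/\beta}} .
$$

The positive constants $c,C,\theta_0$ depend only on $\beta,M,d$ unless stated otherwise, and $c,C$ may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

### 3.2 Regularity conditions and the number of cells

Fix an integer $\beta\ge2$.

**Condition 1 (Regularity condition).** The function $H$ is $\beta$ times continuously differentiable, and $M^{-1}I\preceq\nabla^2H\preceq MI$. Its partial derivatives of orders $2,\dots,\beta$ are bounded in absolute value by $M$, and $|EZ_j|\le M$ for all $j$.

**Condition 2 (Sparsity condition).** The graph $G(f)$ has maximum degree at most $d$.

Let $\mathcal F(\beta,M,d)$ be the class of densities satisfying both conditions. For a PLN model, they ask for bounded means, spectrum and degree. No irrepresentability or faithfulness condition is imposed.

The first theorem says that no zero of a PLN network is easy to confirm.

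**Theorem 1 (Hidden dependence).** *Let $\varphi\in\mathcal F(\beta,M,d)$ be any normal density, let $j\ne k$, and let $0<\theta\le\theta_0$. There is an $f\in\mathcal F(\beta,2M,4d+2)$ with the following properties.*

*(a) Each gene has the same marginal law under $f$ and $\varphi$. All mixed moments of $X$ agree, and $|f/\varphi-1|\le C\theta^{1/2}$.*

*(b) $\rho_{jk}(f)\le\rho_{jk}(\varphi)-\theta$.*

*(c) For every $S>0$, $\|P_f-P_\varphi\|_1\le\exp\{-c/(S\theta^{1/\beta})\}$.*

From now on, $M\ge2$ and $d\ge2$. Let $n_\rho$ be the least $n$ for which some estimator $\hat G$ satisfies

$$
\mathrm{pr}\big(\{jk:|\rho_{jk}|\ge\theta\}\subseteq\hat G\subseteq G(f)\big)\ge0.9\quad\text{for all } f\in\mathcal F(\beta,M,d).
$$

Define $n_\kappa$ in the same way, with $\kappa_{jk}$ in place of $|\rho_{jk}|$. When every edge has strength at least $\theta$, the event is exact recovery. The next theorem shows that the obstruction in Theorem 1 has the right size at every depth.

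**Theorem 2 (Recovery of general edges).** *For $S>0$ and $0<\theta\le\theta_0$,*

$$
\log n_\rho\asymp\frac1{S\theta^{1/\beta}}+\log\frac{\log p}{\theta}.
$$

*More precisely, for a suitable $\omega\asymp\theta^{-1/(2\beta)}$ and*

$$
n\ge\theta^{-C}\exp\{C/(S\theta^{1/\beta})\}\log p, \tag{7}
$$

*the estimator (2) satisfies $\max_{j\ne k}|\hat\rho_{jk}-\rho_{jk}|\le\theta/3$ with probability at least $1-p^{-3}$.*

**Corollary 1 (Rate of convergence).** *Suppose $n\ge2$, $S\le n^c$ and $\log p\le n^{1/2}$. The smallest bound on $\max_{j\ne k}|\hat\rho_{jk}-\rho_{jk}|$ that any estimator can guarantee with probability $0.9$ over $\mathcal F(\beta,M,d)$ is of order*

$$
(1+S\log n)^{-\beta}.
$$

In this range, doubling the depth does as much as squaring the number of cells. By Theorem 2, a number of cells polynomial in $1/\theta$ suffices exactly when $S$ is at least of order $\theta^{-1/\beta}/\log(1/\theta)$.

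For edges of uniform strength, the exponential cost disappears.

**Theorem 3 (Recovery of edges of uniform strength).** *For $0<S\le1$ and $0<\theta\le\theta_0$,*

$$
\log n_\kappa\asymp L\min(L,\theta^{-1/2})+\log\log p .
$$

*Rule (6) succeeds with probability at least $1-p^{-3}$ when $n\ge\exp\{CL\min(L,\theta^{-1/2})\}\log p$. It uses the Legendre test if $\theta^{-1/2}\le L$, and the conditional test with $y=\lambda\mathbf 1$ otherwise.*

*Conversely, $\exp\{cL\min(L,\theta^{-1/2})\}$ cells are needed just to distinguish one PLN model, with a single edge of strength at least $\theta$, from one member of $\mathcal F(\beta,2,2)$ in which that edge is absent.*

For weak edges we can identify the constant, network by network. Fix $p$, a pair $j,k$, and a normal density $\varphi_0=\mathrm N(\mu,\Sigma)$ in $\mathcal F(\beta,M/2,p-1)$ with $(\Sigma^{-1})_{jk}=0$. Obtain $\varphi_\theta$ by changing the $(j,k)$ and $(k,j)$ entries of the precision matrix to $\theta$, or both to $-\theta$.

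Let $n_*$ be the least sample size of a test with power at least $0.9$ at $\varphi_\theta$ and level $0.1$ over all $f\in\mathcal F(\beta,M,p-1)$ lacking the edge $jk$. With $T$ the set of all other genes, define the Gaussian capacity

$$
\mathrm{Cap}=\min\{w^T(\Sigma_{TT})^{-1}w:\ w_l\ge1\text{ for all }l\in T\}.
$$

**Theorem 4 (Exact cost of confirming a PLN edge).** *As $\theta\to0$, uniformly over $0<S\le1$ with $\theta\le L^{-18\beta}$,*

$$
\log n_*=\tfrac12\,\mathrm{Cap}\cdot L^2+O(L\log L).
$$

*The implied constant may depend on $p$ and $\varphi_0$.*

The restriction $\theta\le L^{-18\beta}$ holds for small $\theta$ at every fixed depth. The leading term is the exponent of the normal probability that $SX_l\ge\theta^{-1/\beta}$ for all $l\in T$. If these genes are independent, then $\mathrm{Cap}=\sum_{l\in T}1/\Sigma_{ll}$.

## 4 Discussion

Sign consistency in the PLN model makes two claims: reported edges exist, and unreported edges are absent. Without log-normality, these claims have very different costs. Establishing an edge takes at most $\exp\{O(L^2)\}\log p$ cells, since evidence from one region of expression space is enough. Establishing that a partial covariance is below $\theta$ takes at least $\exp(ce^L)$ cells, since the dependence must be resolved in typical cells. With fewer cells, no goodness-of-fit test can exclude the alternative in Theorem 1.

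The exponential dependence on $1/S$ comes from the heavy tail of the log-normal law. A law with an exponential moment, such as the gamma law behind negative binomial counts, is determined by its moments. Any other fixed law with finite moments then differs from it at some order $r$, and $O(S^{-r})$ cells detect the difference.

The results also bear on design. Zhang et al. (2020) found that about one read per cell per gene is a good allocation for estimating several gene properties. For the nonparametric network, that allocation gives an error that decreases only logarithmically in the budget $nS$. Letting $S$ grow as a small power of the budget gives a polynomial rate.

Our results are theoretical, and we have not evaluated the procedures numerically. Their tuning uses $\beta,M,d$, and the constants may be large. The tests in Theorems 3 and 4 rely on rare cells, and hence on Condition 1 holding far into the tails. Unknown library sizes, the exact constant in Theorem 2, and the exact constant for edges stronger than those in Theorem 4 remain open.

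## 5 Appendix

### 5.1 Technical proofs

#### 5.1.1 Lemmas and proofs

We use three standard results.

- Marginals of log-concave functions are log-concave (Prékopa 1973).
- A density $e^{-V}$ with $\nabla^2V\succeq M^{-1}I$ has covariance at most $MI$ (Brascamp and Lieb 1976).
- For $\delta\le1/2$ and $n\ge C\log(1/\delta)$, a median of block means of $n$ independent copies of a variable with variance $\sigma^2$ is within $C\sigma\{\log(1/\delta)/n\}^{1/2}$ of the mean with probability at least $1-\delta$ (Lugosi and Mendelson 2019).

In Lemmas 1–5, $f\in\mathcal F(\beta,M,d)$.

**Lemma 1.** *(a) For $a\in\mathbb R^p$, $E\exp(a^TZ)\le\exp(M|a|_1+M|a|^2/2)$. If $|T|\le4d+2$, the marginal density $e^{-H_T}$ of $Z_T$ satisfies*

$$
M^{-1}I\preceq\nabla^2H_T\preceq MI,\qquad |\nabla H_T(z)|\le C(1+|z|),\qquad |H_T(z)|\le C(1+|z|^2).
$$

*(b) The law of $(Z_j,Z_k)$ given $Z_{-jk}$ depends only on $Z_N$, where $N=N_{jk}$. Put $m_j=E(Z_j\mid Z_{-jk})$ and $\alpha_j=E(X_j\mid Z_{-jk})$. Their derivatives of orders $1,\dots,\beta$ are bounded by $C$ and by $C\alpha_j$, respectively. Also $|m_j|+|\log\alpha_j|\le C(1+|z_N|)$.*

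*(c) If $\kappa_{jk}\ge\theta$, then $\mathrm{cov}(X_j,X_k\mid Z_{-jk})$ has constant sign and modulus at least $c\theta\alpha_j\alpha_k$.*

*Proof.* (a) Every exponential tilt of $f$ has covariance at most $MI$. Integrating this bound twice gives the first claim. Prékopa's theorem applied to $f(z)\exp\{|z_T|^2/(2M)\}$ gives the lower Hessian bound. The upper bound follows from

$$
\nabla^2H_T=E(\nabla^2_{TT}H\mid Z_T)-\mathrm{cov}(\nabla_TH\mid Z_T).
$$

If $z^0$ minimizes $H_T$, integration by parts gives

$$
|T|=E\{\nabla H_T(Z_T)^T(Z_T-z^0)\}\ge E|Z_T-z^0|^2/M .
$$

Hence $|z^0|\le C$. Integrating the quadratic bounds around $z^0$ gives $|H_T(z^0)|\le C$, and the remaining claims follow.

(b) Write $u=(z_j,z_k)$. The gradient of $H$ in $u$ depends only on $(u,z_N)$, which proves the first claim. Fix $z_N^0$, let $u^0$ be the conditional mode there, and put $\tilde H=H(u,z_{-jk})-H(u^0,z_{-jk})$. At $z_N^0$,

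$$
|u-u^0|^2/(2M)\le\tilde H\le M|u-u^0|^2/2 .
$$

The derivatives of $\tilde H$ in $z_N$ of orders $1,\dots,\beta$ are at most $C(1+|u-u^0|)$. Therefore the integrals of $1$, $u_1-u_1^0$ and $e^{u_1-u_1^0}$ against $e^{-\tilde H}du$ are bounded at $z_N^0$, together with their derivatives up to order $\beta$. The first and third integrals are also bounded below. The quotient rule gives the derivative bounds, and shows that $m_j$ and $\log\alpha_j$ are both $u_1^0+O(1)$. Finally, $m_j$ is Lipschitz and $|Em_j|\le M$, so $|m_j|\le C(1+|z_N|)$.

(c) If $q$ is the conditional density, the covariance equals

$$
\int_{a<a',\,b<b'}(e^{a'}-e^a)(e^{b'}-e^b)\{q(a,b)q(a',b')-q(a,b')q(a',b)\}.
$$

The continuous function $\partial_j\partial_kH$ has one sign, so the expression in braces has one sign. Restrict to $a-u_1^0,\ b-u_2^0\in[-2,-1]$ and $a'-u_1^0,\ b'-u_2^0\in[0,1]$. There $q\ge c$, and the logarithms of the two products differ by at least $\theta$. This region contributes at least $c\theta e^{u_1^0+u_2^0}\ge c\theta\alpha_j\alpha_k$. ∎

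**Lemma 2.** *We have $E\{c_t(Y_j)\mid Z\}=\cos(t\sqrt{X_j})$, and $|c_t(y)|\le\exp\{t^2/(4S)\}$ for every $y$.*

*Proof.* The first claim follows by taking expectations term by term in an absolutely convergent series. For the second, let $y\ge1$ and regard $c_t(y)$ as a function $g$ of $u=t/(2\sqrt S)$. Comparing coefficients gives the Hermite equation

$$
g''-2ug'+4yg=0,\qquad g(0)=1,\quad g'(0)=0 .
$$

For $u\ge0$, the function $D=g^2+g'^2/(4y)$ satisfies $D'=ug'^2/y\le4uD$. Hence $g^2\le D\le e^{2u^2}$. The case $y=0$ is immediate. ∎

**Lemma 3.** *Let $|A|\le2d$ and $1\le r\le2\beta$. Suppose that $m\in C^r(\mathbb R^A)$, and that $|m(0)|$ and the derivatives of orders $1,\dots,r$ are at most $C$. There is a cosine polynomial $\psi_b$, depending only on $m$ and $\omega$, such that*

$$
|b|\le C\log\omega,\qquad E\{m(Z_A)-\psi_b(X_A)\}^2\le C\omega^{-2r}.
$$

*Proof.* Set $g(\xi)=m(2\log\xi)$ on $[1/\omega,\omega]^A$ and $g=0$ on the rest of $[0,\pi\omega]^A$. Extend $g$ to be even and $2\pi\omega$-periodic in each coordinate. Then $|g|\le C\log\omega$.

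Choose a Schwartz function $\mathcal K$, even in each coordinate, whose Fourier transform equals one near zero and is supported in $[-1,1]^A$. Put $\mathcal K_\omega(h)=\omega^{|A|}\mathcal K(\omega h)$ and $\psi_b(x)=(\mathcal K_\omega*g)(\sqrt x)$. This is a cosine polynomial bounded by $C\log\omega$. Parseval's identity gives the bound on $|b|$.

Let $\xi\in[2/\omega,\omega/2]^A$ and $s=\min_l\xi_l$. Within distance $s/2$ of $\xi$, the derivatives of $g$ of order $i$ are at most $Cs^{-i}$ for $1\le i\le r$. Let $P$ be the Taylor polynomial of degree $r-1$ at $\xi$. Considering $|h|\le s/2$ and $|h|>s/2$ separately gives, for every $h$,

$$
|g(\xi+h)-P(h)|\le C(|h|/s)^r+C(\log\omega)(|h|/s)^{r+1}.
$$

Since $\int\mathcal K_\omega P=g(\xi)$,

$$
|\mathcal K_\omega*g(\xi)-g(\xi)|\le C\omega^{-r}(s^{-r}+s^{-r-1}).
$$

Take $\xi=\sqrt{X_A}$. By Lemma 1(a), every fixed moment of $1/s$ is bounded, and $\xi$ leaves the box with probability smaller than any fixed power of $1/\omega$. The Cauchy–Schwarz inequality bounds the contribution from outside the box. ∎

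Call a test *correct* if it does not reject when $jk$ is a non-edge and rejects when $\kappa_{jk}\ge\theta$. In Lemmas 4 and 5, assume $S\le1$, $\theta\le\theta_0$, $\delta\le1/2$, $|T|\le4d$ and $T\supseteq N_{jk}$.

**Lemma 4.** *For a suitable $K\asymp\theta^{-1/2}$, the Legendre test is correct with probability at least $1-\delta$ when*

$$
n\ge\exp\{C(\theta^{-1}+\theta^{-1/2}L)\}\log(1/\delta).
$$

*Proof.* Let $H^*$ be the Legendre transform of $H_U$. Its Hessian lies between $M^{-1}I$ and $MI$. Integrating the quadratic bounds on $a^Tz-H_U(z)$ around its maximum gives $|\Lambda(a)-H^*(a)|\le C$ for every $a$.

Suppose $|\hat\Lambda-\Lambda|\le1$ on $\{0,\dots,2K\}^U$. Then $|\hat z-\nabla H^*(K\mathbf 1)|\le C$. For large $K$ and $|z-\hat z|\le K/(2M)$, it follows that $|\nabla H_U(z)-K\mathbf 1|\le K$. The maximizer $a=\nabla H_U(z)$ of $a^Tz-H^*(a)$ therefore lies in $[0,2K]^U$. Rounding it to a lattice point loses at most $M|U|/8$. Thus $|\hat H-H_U|\le C$ at the four points in (3), with $C$ independent of $K$.

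Because $T\supseteq N_{jk}$, Lemma 1(b) gives $\partial_j\partial_kH_U=\partial_j\partial_kH$. The mixed difference of $H_U$ is zero for a non-edge, and has modulus at least $\theta h^2$ if $\kappa_{jk}\ge\theta$. The test is correct once $K$ is a large enough multiple of $\theta^{-1/2}$.

It remains to estimate $\Lambda$. The statistic $W=\prod_l(Y_l)_{a_l}/S^{a_l}$ has mean $e^{\Lambda(a)}\ge e^{-CK}$, by Jensen's inequality. The identity

$$
E\{(Y_l)_r^2\mid Z\}=\sum_{i=0}^r\binom ri^2i!\,(SX_l)^{2r-i}
$$

and Lemma 1(a) give $EW^2/(EW)^2\le e^{CK^2}S^{-CK}$. Since $\log(1/S)\le L$, medians of means and a union bound give relative error at most $1/2$ for all $a$ at the stated sample size. ∎

**Lemma 5.** *Suppose $\lambda\le y_l\le e^{C_1L}$ for $l\in T$. Put $z^*=\log(y/S)$ and $\pi_y=\mathrm{pr}(Y_T=y)$. Then*

$$
\pi_y\asymp e^{-H_T(z^*)}\prod_{l\in T}y_l^{-1}.
$$

*The conditional test is correct with probability at least $1-\delta$ when $n\pi_y\ge e^{CL}\log(1/\delta)$. The constants, including $\theta_0$, may depend on $C_1$.*

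*Proof.* Write $Z_T=z^*+u$ and $v_l=\sqrt{y_l}\,u_l$. The likelihood of $Y_T=y$ is

$$
\prod_{l\in T}\frac{y_l^{y_l}e^{-y_l}}{y_l!}\exp\{-y_l(e^{u_l}-1-u_l)\}.
$$

The quantity $y_l(e^{u_l}-1-u_l)$ is at least $c(|v_l|-1)$, and is at most $C$ when $|v_l|\le1$. Since $|z^*|\le CL$, Lemma 1(a) gives

$$
-CL|u|-M|u|^2/2\le H_T(z^*)-H_T(z^*+u)\le CL|u| .
$$

Moreover $L|u|\le\theta^{1/(2\beta)}|v|$. For small $\theta_0$, Stirling's formula now gives the estimate of $\pi_y$. It also follows that the conditional density of $v$ is at least $c$ on $[-1,1]^T$ and at most $Ce^{-c|v|}$ everywhere.

The variables defining $\Psi$ are $\sqrt{y_l}(e^{u_l}-1)$. Their moments up to order $2\beta$ are bounded, and their density is bounded below on a fixed cube. Hence $E_y(\Psi\Psi^T)$ has eigenvalues in $[c,C]$. By Lemma 1(b), $\log\alpha_j$ is Lipschitz, so $E_yX_j\asymp\alpha_j(z^*)=e^{O(L)}$. The same holds for $k$.

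Let $\Pi$ be orthogonal projection onto the span of $\Psi$ under $E_y$. The numerator of (4) equals

$$
E_y\,\mathrm{cov}(X_j,X_k\mid Z_T)+E_y\{(\alpha_j-\Pi\alpha_j)(\alpha_k-\Pi\alpha_k)\}. \tag{8}
$$

Expand $\alpha_j$ to degree $\beta-1$ in the variables $e^{u_l}-1$. The Taylor polynomial lies in the span of $\Psi$. By Lemma 1(b), the remainder is at most $C\alpha_j(z^*)|u|^\beta e^{C|u|}$. The second term of (8) therefore has modulus at most $C\lambda^{-\beta}\alpha_j(z^*)\alpha_k(z^*)$.

For a non-edge the first term vanishes, so $|\Delta|\le C\theta L^{-2\beta}$. If $\kappa_{jk}\ge\theta$, Lemma 1(c) gives $|\Delta|\ge c\theta$. As $L$ is large, it suffices to estimate $\Delta$ within $\theta/(2L)$.

Every conditional moment in (4) is at most $e^{CL}$ in modulus. The denominator is at least $e^{-CL}$, the inverted matrix is well conditioned, and $\theta\ge e^{-\beta L}$. It is thus enough to estimate $\pi_y$, and $\pi_y$ times each of these moments, within $e^{-CL}\pi_y$.

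These quantities are linear combinations, with coefficients at most $e^{CL}$, of the expectations (5) with $|a|_1\le2\beta$. For our four choices of $W$, Lemma 1(b) and conditional strong log-concavity give $E(W^2\mid Z_T)\le CS^{-2}e^{C|Z_T|}$. Applying (5) to $W^2$ gives

$$
E\Big[\frac{(y+a)!}{y!}W1\{Y_T=y+a\}\Big]^2=\frac{(y+a)!}{y!}\,\pi_yE_y\{W^2(SX_T)^a\}\le e^{CL}\pi_y .
$$

Medians of means attain the required accuracy when $n\pi_y\ge e^{CL}\log(1/\delta)$. ∎

We turn to the constructions for the lower bounds. For $\tau:\mathbb N\to[-1,1]$, define

$$
g_\tau(\zeta)=e^{-S\zeta^2}\sum_{y\ge0}\tau(y)\frac{(S\zeta^2)^y}{y!}.
$$

Thus $g_\tau(e^{z/2})$ is the mean of $\tau$ at log-expression $z$. The function $g_\tau$ is even and entire, and

$$
|g_\tau(\zeta)|\le\exp\{S(|\zeta|^2-\mathrm{Re}\,\zeta^2)\}=\exp\{2S(\mathrm{Im}\,\zeta)^2\}. \tag{9}
$$

With $\omega=0$, the function in the next lemma would be the example of Stieltjes (1894). The half-plane argument follows the idea behind Krein's indeterminacy condition (Akhiezer 1965). The additional phase produces the exponential bound on the counts.

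**Lemma 6.** *For $\omega\ge1$, let*

$$
\nu(z)=e^{-Mz^2}\sin(2\pi Mz+\omega e^{z/2}).
$$

*Then $\int e^{az}\nu(z)\,dz=0$ for every integer $a\ge0$, $\int\nu^2\ge c$, and*

$$
\|P_\nu\|_1\le C\exp\{-\omega^2/(8S)\}\qquad\text{for all } S>0 .
$$

*Proof.* On the closed upper half-plane, with $0\le\arg\zeta\le\pi$, put

$$
F(\zeta)=\exp\{-M(2\log\zeta-i\pi)^2-M\pi^2\}.
$$

Then $|F(\zeta)|\le\exp(-4M\log^2|\zeta|)$, so $F$ vanishes faster than any power at zero and at infinity. For $\xi=e^{z/2}>0$, we have $F(\xi)=\exp(-Mz^2+2\pi iMz)$ and $F(-\xi)=\overline{F(\xi)}$. For $g=g_\tau$ or $g(\zeta)=\zeta^{2a}$, it follows that

$$
i\int\nu(z)g(e^{z/2})\,dz=\int_{-\infty}^{\infty}F(\xi)e^{i\omega\xi}g(\xi)\frac{d\xi}{\xi}.
$$

By Cauchy's theorem, the last contour may be moved to $\mathrm{Im}\,\zeta=\eta>0$. For $g=\zeta^{2a}$ the integral is $O(e^{-\omega\eta})$ as $\eta\to\infty$, and so is zero. For $g=g_\tau$, (9) and $|F(\zeta)/\zeta|\le C/(1+|\zeta|^2)$ bound it by $C\exp(-\omega\eta+2S\eta^2)$. Take $\eta=\omega/(4S)$ and maximize over $\tau$.

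Finally, $\int\nu^2$ is positive and continuous in $\omega$. By the Riemann–Lebesgue lemma, it has a positive limit as $\omega\to\infty$. ∎

The next two lemmas imitate a PLN edge by passing dependence through the fine structure of other genes. Shah and Peters (2020) use the fine structure of a conditioning variable in their impossibility theorem. Here the construction must also obey Condition 1. Lemma 7 uses the lattice form of log-normal indeterminacy (Leipnik 1981).

**Lemma 7.** *Let $\theta\le\theta_0$, and let $\varphi$ be the centered normal density on $\mathbb R^3$ with unit variances, $\mathrm{cov}(Z_1,Z_2)=\theta$, and $Z_3$ independent of the others. For each integer $1\le K\le c\theta^{-1/2}$, there is an $f\in\mathcal F(\beta,2,2)$ without the edge $12$ such that*

$$
\|P_f-P_\varphi\|_1\le S^{K+1}e^{CK^2}.
$$

*Proof.* Let $\phi$ be the standard normal density. For a positive integer $\omega$, Poisson summation gives

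$$
\vartheta(u):=\frac1\omega\sum_{m\in\mathbb Z}\phi(u+m/\omega)=1+2\sum_{m\ge1}e^{-2\pi^2m^2\omega^2}\cos(2\pi m\omega u).
$$

Fix $\omega$, depending only on $\beta$, so that $\log\vartheta$ and its first $\beta$ derivatives are at most $1/10$ in modulus. For any bounded function $g$ of period $1/\omega$ and any integer $a$, completing the square and summing over periods gives

$$
\int e^{au}g(u)\frac{\phi(u)}{\vartheta(u)}\,du=e^{a^2/2}\,\omega\int_0^{1/\omega}g(u)\,du. \tag{10}
$$

Choose an even, smooth, compactly supported $\eta$ with $\sum_m\eta(t+2\pi m)=1$, and put

$$
s(z)=\frac1{2\pi}\int\eta(t)e^{t^2/2+itz}\,dt .
$$

This is a real Schwartz function, and $\int s(z+a)\phi(z)\,dz=1\{a=0\}$ for integers $a$. Define

$$
B_a(u)=\sqrt2\sum_{m\ge1}\frac{(\sqrt\theta\,a)^m}{\sqrt{m!}}\cos(2\pi m\omega u),\qquad A(z,u)=1+\sum_{a=0}^Ks(z-a)B_a(u),
$$

and

$$
f(z)=\phi(z_1)A(z_1,z_3)\,\phi(z_2)A(z_2,z_3)\,\frac{\phi(z_3)}{\vartheta(z_3)} .
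$$

For integers $0\le a\le K$, we have $\int e^{az}\phi(z)A(z,u)\,dz=e^{a^2/2}\{1+B_a(u)\}$. The average of $(1+B_{a_1})(1+B_{a_2})$ over a period is $e^{\theta a_1a_2}$. By (10),

$$
\int e^{a^Tz}f(z)\,dz=\exp(|a|^2/2+\theta a_1a_2)\qquad\text{for } a\in\{0,\dots,K\}^3 .
$$

These are the moments of $X$ under $\varphi$. In particular, $f$ integrates to one.

The function $A-1$ and its derivatives up to order $\beta$ are at most $C\sqrt\theta K$ in modulus. For small $c$, therefore, $f\in\mathcal F(\beta,2,2)$. The factorization shows that the edge $12$ is absent.

For a function $\tau$ of the three counts with $|\tau|\le1$, each derivative of order $r$ of $x\mapsto E\{\tau(Y)\mid X=x\}$ is at most $(2S)^r$ on the nonnegative orthant. Expand to degree $K$ at zero. The Taylor polynomial has the same mean under both laws, and the remainder is at most $(2S|x|_1)^{K+1}$. Lemma 1(a) completes the proof. ∎

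**Lemma 8.** *In the setting of Theorem 4, for small $\theta$ there is an $f\in\mathcal F(\beta,M,p-1)$ without the edge $jk$ such that*

$$
\|P_f-P_{\varphi_\theta}\|_1\le\exp\{-\tfrac12\mathrm{Cap}\cdot L^2+CL\log L\}.
$$

*Proof.* Constants here may depend on $p$ and $\varphi_0$. Write $\bar z=z-\mu$, so that $\varphi_\theta$ is proportional to $\varphi_0\exp(\sigma\theta\bar z_j\bar z_k)$ with $\sigma=\pm1$. Set

$$
L'=L-18\log L,\qquad \omega=\theta^{-1/(2\beta)}L^{-2},\qquad \delta=L^9\theta^{1/(2\beta)}.
$$

Then $\delta\le1$, $\omega\delta=L^7$ and $Se^{L'}\delta^2=1$.

*The construction.* Choose a smooth $h$ with $h(x)=x$ for $|x|\le L^2$, $|h(x)|\le\min(|x|,2L^2)$, and derivatives of orders $1,\dots,\beta$ bounded by $C$. Write $h_j=h(\bar z_j)$ and $h_k=h(\bar z_k)$.

Fix a Gevrey cutoff $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$, vanishes on $[1,\infty)$, and satisfies $|\chi^{(r)}|\le C^{r+1}(r!)^2$ for all $r$. For $l\in T$, put

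$$
\chi_l=\chi(z_l-L')\prod_{i\in T,\ i<l}\{1-\chi(z_i-L')\},\qquad \tilde\chi_l=\chi(z_l-L'-1).
$$

Then $\chi_l\tilde\chi_l=\chi_l$. The sum $\bar\chi=\sum_l\chi_l$ lies in $[0,1]$, and equals one unless $z_l>L'$ for all $l\in T$. Define

$$
A=1+\sqrt2\sum_{l\in T}\chi_l\sum_{m\ge1}\frac{(\sigma\sqrt\theta\,h_j)^m}{\sqrt{m!}}\cos(m\omega z_l),
$$

$$
B=1+\sqrt2\sum_{l\in T}\tilde\chi_l\sum_{m\ge1}\frac{(\sqrt\theta\,h_k)^m}{\sqrt{m!}}\cos(m\omega z_l).
$$

Let $f$ be the density proportional to $\varphi_0AB$. The functions $A-1$ and $B-1$, with their derivatives up to order $\beta$, are bounded by $C\sqrt\theta L^2\omega^\beta\le CL^{-2}$. Hence $f\in\mathcal F(\beta,M,p-1)$ for small $\theta$. Since $A$ does not involve $z_k$ and $B$ does not involve $z_j$, the edge $jk$ is absent.

Multiplying the two series gives

$$
AB=1+\bar\chi\,(e^{\sigma\theta h_jh_k}-1)+R. \tag{11}
$$

Here $R$ is a sum of terms $a(z_j,z_k)\,b(z_T)\cos(m\omega z_l)$ with $m\ge1$, and the numbers $\sup|a|$ sum to at most $C$. Each $b$ vanishes for $z_l\ge L'+2$ and satisfies $|\partial_l^rb|\le C^{r+1}(r!)^2$. A cosine in a second coordinate is absorbed into $b$, since it is constant in $z_l$.

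*The oscillating terms.* Take one such term and a test function of the counts bounded by one. Condition on all latent coordinates and counts other than the $l$th. It remains to bound

$$
\int q(z)b(z)g_\tau(e^{z/2})\cos(m\omega z)\,dz, \tag{12}
$$

where $q$ is a normal density with variance in $[1/M,M]$. Whatever its mean, $\int|q^{(r)}|\le C^rr!$.

By (9) and $Se^{L'}\delta^2=1$, the function $g_\tau(e^{z/2})$ is bounded by $C$ on each complex disc of radius $\delta$ centered at a real point $z\le L'+2$. Its $r$th derivative at such a point is therefore at most $Cr!\,\delta^{-r}$. Integrating by parts $J=\lceil L^3\rceil$ times and using Leibniz's rule bounds the modulus of (12) by

$$
\{CJ^2/(\delta\omega)\}^J\le(C/L)^J\le e^{-L^3}.
$$

Summing over the terms gives $\|P_{\varphi_0R}\|_1\le Ce^{-L^3}$.

*The remaining terms.* The rest of (11) equals $\exp(\sigma\theta\bar z_j\bar z_k)$ unless $\max(|\bar z_j|,|\bar z_k|)>L^2$ or $\min_{l\in T}z_l>L'$. The first event contributes at most $Ce^{-cL^4}$ to the $L^1(\varphi_0)$ distance. Outside that event both functions are bounded, since $\theta L^4\le1$.

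The second event is convex. A standard normal vector falls in a convex set at distance $r$ from the origin with probability at most $e^{-r^2/2}$, by a separating hyperplane. Hence

$$
\mathrm{pr}_{\varphi_0}\big(\min_{l\in T}Z_l>L'\big)\le\exp\{-\tfrac12\mathrm{Cap}\,(L'-M)^2\}.
$$

This proves the claimed bound for the unnormalized functions $\varphi_0AB$ and $\varphi_0\exp(\sigma\theta\bar z_j\bar z_k)$. Their total masses tend to one and differ by at most that bound. Normalizing costs only a constant factor. ∎

#### 5.1.2 Proofs of theorems

We use the following two-point bound. If a decision based on $n$ cells has probability at least $0.9$ under $f$ and at most $0.1$ under $f'$, subadditivity of total variation gives

$$
n\ge1/\|P_f-P_{f'}\|_1. \tag{13}
$$

**Proof of Theorem 1.** Choose a third gene $l$. Let $N$ be the set of neighbors of $\{j,k,l\}$ outside this triple, so that $|N|\le3d$. Let $q(z_j,z_k,z_l\mid z_N)$ be the conditional density under $\varphi$, and $q(z_l\mid z_N)$ its last marginal.

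Fix a smooth compactly supported function $a(z_j,z_k)$ with

$$
\int a=0,\qquad\int z_ja=\int z_ka=1 .
$$

Fix a smooth compactly supported $b(z_N)$ equal to one on the unit ball, with $b=1$ if $N$ is empty. With $\nu$ from Lemma 6, define

$$
f=\varphi\,(1+\epsilon R),\qquad R=\frac{\nu(z_l)\,a(z_j,z_k)\,b(z_N)}{q(z_j,z_k,z_l\mid z_N)},\qquad |\epsilon|=c_1\omega^{-\beta}.
$$

On the support of $ab$, the function $1/q$ and its derivatives up to order $\beta$ are at most $C\exp(Mz_l^2/2+C|z_l|)$. Also $|\nu^{(r)}(z)|\le C\omega^r\exp(-Mz^2+C|z|)$. Thus the derivatives of $R$ of order $r$ are at most $C\omega^r$ for $0\le r\le\beta$.

The difference of the two densities is

$$
f-\varphi=\epsilon\,\nu(z_l)\,a(z_j,z_k)\,b(z_N)\,\varphi(z_{-jkl}), \tag{14}
$$

where the last factor is the marginal density of the remaining genes. It integrates to zero over $z_l$, and also over $(z_j,z_k)$. For small $c_1$, therefore, $f$ is a density with the same one-gene marginals as $\varphi$. Since $R$ involves at most $3d+3$ coordinates, $f\in\mathcal F(\beta,2M,4d+2)$. By (14) and Lemma 6, all mixed moments of $X$ agree, and

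$$
\|P_f-P_\varphi\|_1\le C|\epsilon|e^{-\omega^2/(8S)}\le e^{-\omega^2/(8S)}.
$$

The law of $Z_{-jk}$ and the moment $EZ_jZ_k$ are unchanged. The conditional means $m_j,m_k$ under $\varphi$ become $m_j+\epsilon w$ and $m_k+\epsilon w$, where $w=\nu(z_l)b(z_N)/q(z_l\mid z_N)$. Therefore

$$
\rho_{jk}(f)=\rho_{jk}(\varphi)-\epsilon E\{w(m_j+m_k)\}-\epsilon^2Ew^2 .
$$

Since $q(z_l\mid z_N)\le C$, we have $Ew^2\ge c\,Eb^2\int\nu^2\ge c$. Choose the sign of $\epsilon$ so that $\epsilon E\{w(m_j+m_k)\}\ge0$. Then $\rho_{jk}(f)\le\rho_{jk}(\varphi)-c_2\omega^{-2\beta}$ for a constant $c_2>0$. Taking $\omega=(c_2/\theta)^{1/(2\beta)}$, which is at least one for $\theta\le c_2$, proves all three claims. ∎

**Proof of Theorem 2 and Corollary 1.** Let $W^\pm=Z_j\pm Z_k$ and $v^\pm=E\,\mathrm{var}(W^\pm\mid Z_{-jk})$. Then $v^\pm\le C$ and $4\rho_{jk}=v^+-v^-$. For any admissible $A$ and $b$,

$$
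E(W^\pm-\psi_b)^2=v^\pm+E(m_j\pm m_k-\psi_b)^2 .
$$

By Lemmas 1(b) and 3, the last term is at most $C\omega^{-2\beta}$ for $A=N_{jk}$ and some $b$. This $b$ satisfies $|b|\le\omega$ when $\omega$ is large. Lemma 3 with $r=2\beta$ also gives $[E\{Z_j-\mathrm{lg}(X_j)\}^2]^{1/2}\le C\omega^{-2\beta}$. By the triangle inequality,

$$
\Big|\min_{A,b}Q^\pm_A(b)-v^\pm\Big|\le C\omega^{-2\beta}. \tag{15}
$$

Each cosine moment in use involves at most $2d+2$ genes and frequencies at most $2\omega$. There are at most $(3p\omega^2)^{2d+2}$ such moments. By Lemma 2 and Hoeffding's inequality, with probability at least $1-p^{-3}$ they are all estimated within

$$
\varepsilon=Ce^{(2d+2)\omega^2/S}\{\log(p\omega)/n\}^{1/2}.
$$

The coefficients of $\mathrm{lg}(x_j)\pm\mathrm{lg}(x_k)-\psi_b$ have $l_1$-norm at most $C\omega^{2d+1}$. Hence $|\hat Q_A^\pm-Q_A^\pm|\le C\omega^{4d+2}\varepsilon$ uniformly. Together with (15), this gives

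$$
\max_{j\ne k}|\hat\rho_{jk}-\rho_{jk}|\le C\omega^{-2\beta}+C\omega^{4d+2}\varepsilon .
$$

Take $\omega$ to be a large multiple of $\theta^{-1/(2\beta)}$, rounded up. Under (7), the right side is at most $\theta/3$. Thresholding at $\theta/2$ proves the upper bound on $n_\rho$.

For the lower bound, apply Theorem 1 to $\mathrm N(0,I)\in\mathcal F(\beta,1,0)$. The pair $jk$ must be omitted under this law and reported under the resulting $f\in\mathcal F(\beta,2,2)$. By (13), $\log n_\rho\ge c/(S\theta^{1/\beta})$.

Next consider the $\binom p2$ centered normal laws with unit variances and exactly one nonzero covariance, equal to $\theta$. Each has a single edge, with $\rho_{jk}=\theta$ and $\kappa_{jk}\ge\theta$. Each has Kullback–Leibler divergence at most $\theta^2$ from $\mathrm N(0,I)$. Data processing and Fano's inequality give $0.9\log\binom p2\le n\theta^2+\log2$. Thus

$$
\min(n_\rho,n_\kappa)\ge c\,\theta^{-2}\log p. \tag{16}
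$$

The two lower bounds complete the proof of Theorem 2.

For the upper bound in the corollary, take $\theta=C'(S\log n)^{-\beta}$ with $C'$ large. If $\theta\le\theta_0$, the assumptions on $S$ and $p$ imply (7). Otherwise $S\log n$ is bounded, and the zero estimator suffices because $|\rho_{jk}|\le M$. For the lower bound, use Theorem 1 at $\mathrm N(0,I)$ with $\theta=c'(1+S\log n)^{-\beta}$. For small $c'$, $\|P_f-P_\varphi\|_1\le n^{-2}$, so (13) excludes any guarantee smaller than $\theta/2$. ∎

**Proof of Theorem 3.** For $y=\lambda\mathbf 1$, Lemmas 1(a) and 5 give $\pi_y\ge e^{-CL^2}$. Apply Lemma 4 if $\theta^{-1/2}\le L$, and Lemma 5 otherwise, with $\delta=p^{-4d-5}$. At the stated sample size, with probability at least $1-p^{-3}$, the test is correct for every pair and every $T\supseteq N_{jk}$ with $|T|\le4d$.

On this event, if $\kappa_{jk}\ge\theta$, the choice $A=N_{jk}$ satisfies (6). If $jk$ is a non-edge, then for any $A$ the test with $B=N_{jk}$ does not reject. This proves the upper bound.

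For the lower bound, we use three genes and make the others independent and standard normal. There are two cases.

- If $\theta\le L^{-18\beta}$, apply Lemma 8 with $\varphi_0=\mathrm N(0,I_3)$ and $M=2$. The two count laws are within $e^{-cL^2}$.
- Otherwise $\log(1/S)\ge L-18\log L\ge L/2$. Apply Lemma 7 with $K=\lfloor c_1\min(L,\theta^{-1/2})\rfloor$. For small $c_1$ and $\theta_0$, we have $K\ge1$, and the two count laws are within $e^{-KL/4}$.

In both cases, one law is PLN with the single edge $12$, and the other lies in $\mathcal F(\beta,2,2)$ and lacks that edge. Now (13) and (16) give the lower bounds. ∎

**Proof of Theorem 4.** The lower bound follows from Lemma 8 and (13).

For the upper bound, let $w$ attain the minimum defining $\mathrm{Cap}$, and choose

$$
y_l=\lceil\lambda e^{(w_l-1)L}\rceil,\qquad l\in T .
$$

Then $z^*=Lw+O(\log L)$. The covariance of $\varphi_\theta$ is $\Sigma+O(\theta)$, and $\theta L^2\le1$. Under $\varphi_\theta$, Lemma 5 therefore gives

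$$
\log\pi_y=-\tfrac12\mathrm{Cap}\cdot L^2+O(L\log L). \tag{17}
$$

By the same lemma, there is a number $D=e^{CL}$ such that, throughout $\mathcal F(\beta,M,p-1)$, the conditional test is correct with probability at least $0.99$ whenever $n\pi_y\ge D$. Reject only if that test rejects and at least $100D$ cells have $Y_T=y$.

Consider a law without the edge $jk$. If $n\pi_y\ge D$, the conditional test rejects with probability at most $0.01$. If $n\pi_y<D$, Markov's inequality shows that the count requirement is met with probability at most $0.01$. The level is thus at most $0.01$.

Under $\varphi_\theta$, take $n=\lceil200D/\pi_y\rceil$. By Chebyshev's inequality, the count requirement fails with probability at most $0.02$. The power is at least $0.97$, and (17) gives the upper bound on $\log n_*$. ∎

## References

Aitchison, J. and Ho, C. H. (1989). The multivariate Poisson-log normal distribution. *Biometrika* 76, 643–653.

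Akhiezer, N. I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver and Boyd.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22, 366–389.

Bresler, G., Mossel, E. and Sly, A. (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM Journal on Computing* 42, 563–578.

Carron, J. (2011). On the incompleteness of the moment and correlation function hierarchy as probes of the lognormal field. arXiv:1105.4467.

Chiquet, J., Mariadassou, M. and Robin, S. (2019). Variational inference for sparse network reconstruction from count data. *International Conference on Machine Learning*. arXiv:1806.03120.

Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *Journal of the Royal Statistical Society B* 79, 405–421.

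Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics* 21, 1900–1925.

Heyde, C. C. (1963). On a property of the lognormal distribution. *Journal of the Royal Statistical Society B* 25, 392–393.

Leipnik, R. (1981). The lognormal distribution and strong non-uniqueness of the moment problem. *Theory of Probability and Its Applications* 26.

Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Annals of Statistics* 40, 2293–2326.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics* 19, 1145–1190.

Miao, Z., Kong, W., Vinayak, R. K., Sun, W. and Han, F. (2021). Fisher-Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. arXiv:2106.03022.

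Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* 113, 13283–13288.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Conference on Learning Theory*.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium* 1, 157–163.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Sarkar, A. and Stephens, M. (2021). Separating measurement and expression models clarifies confusion in single-cell RNA sequencing analysis. *Nature Genetics* 53, 770–777.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48, 1514–1538.

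Stieltjes, T. J. (1894). Recherches sur les fractions continues. *Annales de la Faculté des Sciences de Toulouse* 8, J1–J122.

Tang, J. et al. (2022). Single-cell gene regulatory network analysis for mixed cell populations with applications to COVID-19 single cell data. arXiv:2205.11274.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *International Conference on Machine Learning*.

Xiao, F., Tang, J., Fang, H. and Xi, R. (2021). Gene regulatory network in single cells based on the Poisson log-normal model. arXiv:2111.04037.

Zhang, M. J., Ntranos, V. and Tse, D. (2020). Determining sequencing depth in a single-cell RNA-seq experiment. *Nature Communications* 11, 774.

Zhang, Y. and Li, H. (2026). Causal network discovery from interventional count data with latent linear DAGs. arXiv:2603.25838.
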